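# RANDOMLY SHIFTED TWO-STAGE METHODS FOR SINGULAR SYSTEMS AND MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterations for singular systems are usually made convergent by a scalar shift. We give each unknown its own relaxation parameter instead, drawn independently and uniformly from $(0,1/2)$. For any given real $n\times n$ iteration matrix of $1$-norm at most one, the relaxed matrix then satisfies Ritt's resolvent condition with constant $O(\log^3 n)$, with probability at least $1-1/n$. This order is attained, whereas with a scalar shift the constant can be of order $n$. As a consequence, consecutive powers differ by $O((\log n)^{3+\epsilon}/k)$, and the eigenvalues of a randomly scaled M–matrix lie in a sector of half-angle $\pi/2-c/\log^3n$. The result extends to block splittings of real column diagonally dominant matrices with nonnegative diagonal. It yields non-stationary two-stage methods for consistent systems, in which any inner solver meeting an inverse polylogarithmic tolerance may be used. If the parameters are redrawn whenever the residual is halved, then, for any fixed failure probability, the number of outer iterations is linear in a condition number up to logarithmic factors. Scalar shifts can require a quadratic number.

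**Key words.** Iterative methods, singular matrices, two-stage, non-stationary, random relaxation, Ritt condition, Markov chains.

**AMS(MOS) subject classification.** 65F10, 65F15, 15B52, 60J10.

## 1. Introduction.

Consider a consistent, possibly singular, real linear system of order $n\ge2$,

$$Ax=b, \tag{1}$$

where $A$ is column diagonally dominant with nonnegative diagonal. The principal example is $A=I-B$, $b=0$, with $B$ the column stochastic matrix of a Markov chain; see e.g., [4], [25]. We call a real splitting $A=M-N$ *dominant*, and a positive vector $w$ a *weight* for it, if

$$M_{jj}\ge\sum_{l\ne j}|M_{lj}|+\sum_l|N_{lj}|,\qquad w_j\ge\sum_l|N_{lj}|,\qquad 1\le j\le n. \tag{2}$$

The point and block Jacobi and Gauss-Seidel splittings are dominant. So is $M=I$, $N=B$ whenever $\|B\|_1\le1$, with weight $e=(1,\dots,1)^T$.

In a two-stage method the systems with matrix $M$ are themselves solved iteratively; see Nichols [23] and Golub and Overton [15]. The singular case was treated by Bru, Elsner and Neumann [6] and by Migallón, Penadés and Szyld [19]. Two difficulties appear in [19]. First, an iteration matrix $T$ may have eigenvalues on the unit circle other than one. These are removed by passing to $\alpha T+(1-\alpha)I$, as in [21]. Second, when the number of inner iterations varies from step to step, convergence is obtained by assuming a common contracting norm. No rate is given in either case.

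The shift restores convergence, but the convergence can be very slow. For fixed $\alpha$, the best bound independent of $n$ on the difference of consecutive powers is of order $k^{-1/2}$ [3], and varying $\alpha$ with the step does not improve the order of the residual [8]. On a cycle with condition number $\kappa$, scalar shifts need of the order of $\kappa^2$ steps, and inner errors of relative size $O(1/n)$ can cause divergence; see Example 1. We show that these defects disappear, up to logarithms, when $\alpha$ is replaced by a random diagonal matrix.

ALGORITHM 1. (RANDOMLY SHIFTED TWO-STAGE METHOD). Given a dominant splitting, a weight $w$, a vector $x_0$, and tolerances $\eta_1\ge\eta_2\ge\dots\ge0$.

Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $(0,1/2)$, and set

$$g_j=(1-\omega_j)/\omega_j,\qquad \sigma_j=w_jg_j,\qquad \Sigma=\text{Diag}(\sigma_1,\dots,\sigma_n).$$

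For $i=1,2,\dots$, compute $r_{i-1}=b-Ax_{i-1}$, find by any inner method a vector $d_i$ with

$$\|r_{i-1}-(M+\Sigma)d_i\|_1\le\eta_i\|r_{i-1}\|_1, \tag{3}$$

and set $x_i=x_{i-1}+d_i$.

This is a two-stage method for the outer splitting $A=(M+\Sigma)-(N+\Sigma)$. With exact inner solutions we have $r_i=Tr_{i-1}$, where

$$T=(N+\Sigma)(M+\Sigma)^{-1}=I-A(M+\Sigma)^{-1}. \tag{4}$$

For $M=I$ and $w=e$, the iteration is simply $x_i=x_{i-1}+\Omega r_{i-1}$ with $\Omega=\text{Diag}(\omega_j)$, and $T=I-A\Omega$.

Our main result, Theorem 3.4, concerns the *Ritt constant*

$$K(T)=\sup\{\,|z-1|\,\|(zI-T)^{-1}\|_1\ :\ |z|=1,\ z\ne1\}.$$

For every fixed dominant splitting and weight, $K(T)\le C\log^2n\,\log(n/\delta)$ with probability at least $1-\delta$, where $C$ is an absolute constant. No irreducibility, symmetry, sign pattern or bound on the conditioning is required. Theorem 3.7 shows that the order $\log^3n$ cannot be lowered.

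For power bounded operators, Ritt's condition is known to be equivalent to $\|T^k(I-T)\|=O(1/k)$; see Nevanlinna [22], Lyubich [18], and Nagy and Zemánek [20]. The closest earlier result that we know is due to Dungey [11], who obtains the condition for certain heavy-tailed convex combinations of all the powers of an operator. Here each step uses a single application of the splitting. Fisher and Fuller [13] make a spectrum real by a diagonal scaling, which is strongly graded and tailored to the matrix. The random stepsizes of Altschuler and Parrilo [2] are scalars that change with the step, and they concern convex minimization. Two ideas in our proof come from probability. One is that a walk with heavy-tailed holding times spends much of its time in a few states, as in the trap models of [5], [14]. The other is the stopping device used for the variation of martingales [17].

Section 2 contains three deterministic lemmas. The main result and its sharpness are proved in Section 3. Inexact inner solutions are treated in Section 4, and the two-stage Block-Jacobi method for Markov chains in Section 5.

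## 2. Notation and Preliminaries.

We write $\iota=\sqrt{-1}$, $W=\text{Diag}(w_j)$ and $P=T^T$. Thus $1$-norms of functions of $T$ are $\infty$-norms of the same functions of $P$. Vectors may be complex. Note that $g_j\ge1$, so that $\Sigma\ge W$, and that

$$\Pr(g_j\ge s)=\min\{1,\,2/(1+s)\},\qquad s\ge0. \tag{5}$$

We use Chernoff's bounds in the following form [10, Chapter 1]. If $S$ is a sum of independent random variables with values in $[0,1]$, then

$$\Pr(S\ge2\mu)\le\exp(-\mu/3)\ \text{ if }\ \mathbb ES\le\mu,\qquad \Pr(S\le\mu/2)\le\exp(-\mu/8)\ \text{ if }\ \mathbb ES\ge\mu. \tag{6}$$

LEMMA 2.1. *Assume (2), and let $\Sigma\ge W$ be diagonal. Then $M+\Sigma$ is nonsingular, $\|T\|_1\le1$, and $\|\Sigma(M+\Sigma)^{-1}\|_1\le1$. For $z=\exp(\iota\theta)$ with $0<|\theta|\le\pi$,*

$$|z-1|\,\|(zI-T)^{-1}\|_1\le16/|\theta|. \tag{7}$$

*Proof.* The matrix $M+\Sigma$ is strictly column diagonally dominant. Let $v=Pu$, that is, $(M^T+\Sigma)v=(N^T+\Sigma)u$, and choose $j$ with $|v_j|=\|v\|_\infty$. By (2), the $j$th equation gives $\|v\|_\infty\le\|u\|_\infty$. The same argument with $N$ replaced by $O$ gives the second bound.

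Now let $f=zu-v$. Substituting $u=\bar z(v+f)$, we obtain

$$(M^T+(1-\bar z)\Sigma-\bar zN^T)v=\bar z(N^T+\Sigma)f.$$

Since $|M_{jj}+(1-\bar z)\sigma_j|\ge M_{jj}+(1-\cos\theta)\sigma_j$, the $j$th equation gives $(1-\cos\theta)\sigma_j\|v\|_\infty\le2\sigma_j\|f\|_\infty$. Hence

$$\|u\|_\infty\le(1+4|z-1|^{-2})\|f\|_\infty\le8|z-1|^{-2}\|f\|_\infty .$$

Finally, $|z-1|\ge|\theta|/2$. □

The next lemma is a quantitative form of standard facts [18], [20], [22]. We prove it because the dependence on $K$ matters here.

LEMMA 2.2. *Let $\|T\|_1\le1$ and $K(T)\le K$, with $K\ge1$.*

*(a) Every eigenvalue $\lambda$ of $T$ satisfies $|1-\lambda|\le(K+1)(1-|\lambda|)$.*

*(b) For each integer $p\ge2$ there is a constant $C_p$, depending only on $p$, such that $\|T^k(I-T)\|_1\le C_pK^{1+1/p}/(k+1)$ for all $k\ge0$.*

*Proof.* Part (a) is clear for $\lambda\in[0,1]$. Otherwise put $z=\lambda/|\lambda|$. Then $|z-1|\le K|z-\lambda|=K(1-|\lambda|)$, and (a) follows.

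For (b), consider the curve $z(\theta)=(1-|\theta|/(4K))\exp(\iota\theta)$, $|\theta|\le\pi$. For $\theta\neq0$, a Neumann series shows that the resolvent has norm at most $4K/|\theta|$ on the segment from $z(\theta)$ to $\exp(\iota\theta)$. The rational function $(1-z)(zI-T)^{-1}$ is bounded on the unit circle, so it has no pole at $1$. Cauchy's formula for $T^k(I-T)^p$ can therefore be taken along this curve. There $|1-z|\le2|\theta|$ and $|z'|\le2$, so for $k\geq1$

$$\|T^k(I-T)^p\|_1\le\frac1\pi\int_0^\infty \exp\Big(-\frac{k\theta}{4K}\Big)(2\theta)^p\,\frac{8K}{\theta}\,d\theta=C_p'\,\frac{K^{p+1}}{k^p}.$$

Let $J=(I+T+\dots+T^{m-1})/m$. Then $\|(I-T)J\|_1\le2/m$ and $\|I-J\|_1\le2$. Moreover, $I-J$ is the product of $I-T$ and a polynomial in $T$ of norm at most $m$. Multiplying the identity $I=(I-J)^{p-1}+J\sum_{i=0}^{p-2}(I-J)^i$ by $T^k(I-T)$ gives

$$\|T^k(I-T)\|_1\le m^{p-1}C_p'K^{p+1}k^{-p}+2^p/m.$$

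If $k\ge K^{1+1/p}$, take $m=\lfloor kK^{-1-1/p}\rfloor$. For smaller $k$, use $\|T^k(I-T)\|_1\le2$. □

The supremum in $K(T)$ involves infinitely many scales $|z-1|$. The following lemma shows that only those near a singular value of $I-P$ need attention.

LEMMA 2.3. *Let $\|P\|_\infty\le1$, $Q=I-P$, and $s=|z-1|>0$. If no singular value of $Q$ lies between $s/(20\sqrt n)$ and $20\sqrt n\,s$, then $s\,\|(zI-P)^{-1}\|_\infty\le2$.*

*Proof.* Put $\zeta=z-1$. Let $\|u\|_\infty=1$ and $f=u+Qu/\zeta$. We must show that $\|f\|_\infty\ge1/2$, so we may assume $\|f\|_\infty\le1$. Then $\|Qu\|_2\le2s\sqrt n$.

Write $u=u_1+u_2$, where $u_1$ and $u_2$ are combinations of the right singular vectors for the large and the small singular values, respectively. Then $\|u_1\|_2\le1/10$ and $\|Qu_2\|_2\le s/20$. The vector $u'=u_2+(s/\zeta)u_1$ satisfies $\|u'\|_\infty\ge0.8$ and

$$u'+Qu'/s=f+(s/\zeta-1)u_1+(1/s-1/\zeta)Qu_2 .$$

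The left side equals $(1+1/s)u'-Pu'/s$, so its $\infty$-norm is at least $\|u'\|_\infty$. Thus $0.8\le\|f\|_\infty+0.2+0.1$. □

## 3. Convergence of Stationary Methods.

We first represent $P$ by a random walk. Consider a continuous-time jump process $Y$ on $\{1,\dots,n\}$ which carries a sign, initially $+1$. From the state $j$ it makes

- an *$M$-jump* to $l\ne j$ at rate $|M_{lj}|$, the sign being multiplied by that of $-M_{lj}$;
- an *$N$-jump* to $l$, possibly $l=j$, at rate $|N_{lj}|$, the sign being multiplied by that of $N_{lj}$.

It is killed at the rate which brings the total to $M_{jj}$. This rate is nonnegative by (2). The law of $Y$ does not depend on $\Sigma$.

Given $Y$ and $\Sigma$, we add Poisson *ticks*, at rate $\sigma_j$ while $Y$ is at $j$. An *observation* is a tick or an $N$-jump. Let $X_i$ and $\xi_i$ be the state and the sign just after the $i$th observation, with $X_0$ the initial state and $\xi_0=1$. If $Y$ is killed before the $i$th observation, we say that the walk is *dead at step $i$*, and read $\xi_iu(X_i)$ as zero for every vector $u$.

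Let $v_j=\mathbb E[\xi_1u(X_1)\mid X_0=j]$. Conditioning on the first jump, tick or killing gives $(M^T+\Sigma)v=(N^T+\Sigma)u$. Hence, for fixed $\Sigma$, with $\mathcal F_i$ the history of the walk up to step $i$,

$$\mathbb E[\xi_{i+1}u(X_{i+1})\mid\mathcal F_i]=\xi_i\,(Pu)(X_i). \tag{8}$$

DEFINITION 3.1. *For fixed $\Sigma$, the walk is $(k,a,\nu)$-concentrated if, from every initial state, the following event has probability at least $1/2$. Either the walk is dead at step $k$, or some set of at most $\nu$ states contains $X_i$ for at least $ak$ of the indices $1\le i\le k$. The set may depend on the path.*

An approximate eigenvector for $\exp(\iota\theta)$ acts as a clock, since its phase advances by about $\theta$ at each step of the walk. A walk which lingers in a few states cannot keep time accurately. The next lemma makes this precise.

LEMMA 3.2. *Let the walk be $(k,a,\nu)$-concentrated, with $0<a\le1$, $\nu\ge1$ and $ak\ge4\nu$. If $z=\exp(\iota\theta)$ and $1/2\le k|\theta|\le1$, then*

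$$|z-1|\,\|(zI-P)^{-1}\|_\infty\le2^{16}\nu/a^2 .$$

*Proof.* Let $\|u\|_\infty=1$ and $\varepsilon=\|(zI-P)u\|_\infty$. After multiplication by a scalar, some component of $u$ equals $1$, and we start the walk there. Put $Z_i=z^{-i}\xi_iu(X_i)$. Then $Z_0=1$, $|Z_i|\le1$, and by (8)

$$|\mathbb E[Z_{i+1}-Z_i\mid\mathcal F_i]|\le\varepsilon. \tag{9}$$

Let $h=a/(128\nu)$. Define $\hat Z_0=1$, and let $\hat Z_i=Z_i$ if $|Z_i-\hat Z_{i-1}|\ge h$, and $\hat Z_i=\hat Z_{i-1}$ otherwise. Thus $|Z_i-\hat Z_i|<h$ for all $i$. We estimate $V=\sum_{i=1}^k|\hat Z_i-\hat Z_{i-1}|$ from both sides.

Apply the identity $|v'-v|^2=|v'|^2-|v|^2-2\,\text{Re}\,\bar v(v'-v)$ to the values of $Z$ at consecutive times of change of $\hat Z$, with $0$ and $k$ included among these times. Summation gives

$$\sum_{i=1}^k|\hat Z_i-\hat Z_{i-1}|^2+|Z_k-\hat Z_k|^2=|Z_k|^2-1-2\,\text{Re}\sum_{i=0}^{k-1}\overline{\hat Z_i}\,(Z_{i+1}-Z_i).$$

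The left side is at least $hV$. Since $\hat Z_i$ is $\mathcal F_i$-measurable and $|\hat Z_i|\le1$, (9) yields

$$h\,\mathbb EV\le2k\varepsilon. \tag{10}$$

We claim that $V\ge a/128$ on the event of Definition 3.1. If $|Z_i|\le1/2$ for some $i\le k$, which includes the case of a dead walk, then $V\ge1/2-h$ and the claim holds.

Otherwise, take the set in Definition 3.1 and discard the states visited fewer than $ak/(2\nu)$ times. The remaining states receive at least $ak/2$ visits. To each of them associate the integer interval $[s,t]\subset[1,k]$ from its first to its last visit. This interval has at least $ak/(2\nu)\ge2$ elements, so $t-s$ is at least half its cardinality.

Choose a minimal subfamily of these intervals with the same union, and order it by left endpoints. The intervals in odd positions are pairwise disjoint, and so are those in even positions. One of the two classes covers at least $ak/4$ integers. We thus have disjoint intervals with

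$$t-s\ge\frac{ak}{4\nu},\qquad\sum(t-s)\ge\frac{ak}8 .$$

For each of them $X_s=X_t$, whence $Z_t=\pm z^{-(t-s)}Z_s$. As $(t-s)|\theta|\le1$, either sign gives

$$|Z_t-Z_s|\ge\tfrac12\sin\big((t-s)|\theta|\big)\ge\frac{t-s}{8k}\ge4h.$$

Therefore $|\hat Z_t-\hat Z_s|\ge(t-s)/(16k)$. Adding over the intervals proves the claim.

It follows that $\mathbb EV\ge a/256$, and (10) gives $\varepsilon\ge a^2/(2^{16}\nu k)$. Since $|z-1|\le1/k$, the proof is complete. □

We show next that random shifts produce concentration. The point is to fix the path of $Y$ first and to draw $\Sigma$ afterwards.

LEMMA 3.3. *Let $L=\log(n+1)$ and $\Lambda\ge1$, and let $k\ge k_0=12928\,\Lambda L$ be an integer. With probability at least $1-12n\exp(-\Lambda/16)$ over $\Sigma$, the walk is $(k,\,1/(808L),\,4\Lambda)$-concentrated.*

*Proof.* Put $m=k/(101L)$, so that $m\ge128\Lambda$, and let $D=m/\Lambda$. Fix an initial state. Stop $Y$ when $\int w_{Y(t)}\,dt$ reaches $m$, or when it is killed if that occurs first. Let $c_j$ be $w_j$ times the time spent at $j$. Then $\sum c_j\le m$, with equality unless $Y$ was killed. Given $Y$ and $\Sigma$, the numbers of ticks at the states $j$ are independent Poisson variables with means $c_jg_j$.

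Let $U=\{j:c_jg_j\ge D\}$, and consider the three statements

$$|U|\le4\Lambda,\qquad\sum_{j\notin U}c_jg_j\le4mL,\qquad\sum_{j\in U}c_jg_j\ge m/4\ \text{ unless $Y$ was killed}. \tag{11}$$

We bound their probabilities of failure conditionally on $Y$, so that the $c_j$ are fixed.

By (5), $\Pr(j\in U)\le2c_j/D$. Thus $\mathbb E|U|\le2\Lambda$, and by (6) the first statement fails with probability at most $\exp(-2\Lambda/3)$.

The sum in the second statement consists of independent terms in $[0,D]$. By (5), the $j$th has mean at most

$$\int_0^D\frac{2c_j}{c_j+s}\,ds=2c_j\log(1+D/c_j).$$

This is an increasing concave function of $c_j$. Hence the sum has mean at most $2m\log(1+nD/m)\le2mL$. Applying (6) to the sum divided by $D$, we see that the second statement fails with probability at most $\exp(-2\Lambda/3)$.

For the third, let $\sum c_j=m$. All states with $c_j\ge D$ belong to $U$. If their $c_j$ add up to $m/2$ or more, the statement holds. If not, we use that every other state belongs to $U$ with probability $2c_j/(c_j+D)\ge c_j/D$. Then $\mathbb E|U|\ge\Lambda/2$. By (6), $|U|\ge\Lambda/4$ except with probability $\exp(-\Lambda/16)$, and this implies the third statement.

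So (11) fails with joint probability at most $3\exp(-\Lambda/16)$. By Markov's inequality, for all $\Sigma$ outside a set of probability $12\exp(-\Lambda/16)$, the probability given $\Sigma$ that (11) fails is at most $1/4$. Fix such a $\Sigma$. We exclude three further events for the stopped process.

- There are more than $20m$ $N$-jumps. Their rate at $j$ is at most $w_j$, so their expected number is at most $m$. This event has probability at most $1/20$.
- (11) holds and there are more than $80mL$ ticks outside $U$. This has probability at most $1/20$.
- (11) holds, $Y$ was not killed, and there are fewer than $m/8$ ticks in $U$. By Chebyshev's inequality this has probability at most $16/m\le1/8$.

With probability greater than $1/2$, (11) holds and none of these events occurs. Note that $20m+80mL+\lceil m/8\rceil\le k$. If there are at least $m/8$ ticks in $U$, the first $\lceil m/8\rceil$ of them are therefore among the first $k$ observations. Otherwise $Y$ was killed after fewer than $k$ observations. Since $m/8=k/(808L)$, the event of Definition 3.1 occurs in both cases. A union bound over the initial states ends the proof. □

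We can now prove the main result.

THEOREM 3.4. *There is an absolute constant $C$ with the following property. Fix a dominant splitting of a real $n\times n$ matrix, $n\geq2$, a weight, and $0<\delta\le1/2$. Let $\Sigma$ be drawn as in Algorithm 1. Then, with probability at least $1-\delta$, the matrix (4) satisfies*

$$K(T)\le K:=C\log^2n\,\log(n/\delta).$$

*On this event, for all integers $k\ge0$ and $p\ge2$,*

$$\|T^k(I-T)\|_1\le C_pK^{1+1/p}/(k+1).$$

*Proof.* Let $Q=I-P=(M^T+\Sigma)^{-1}A^T$, and let $Q_0=(M^T+W)^{-1}A^T$, which is not random. Then $Q=EQ_0$, where

$$E=I-(M^T+\Sigma)^{-1}(\Sigma-W),\qquad E^{-1}=I+(M^T+W)^{-1}(\Sigma-W).$$

By Lemma 2.1, $\|E\|_\infty\le2$ and $\|E^{-1}\|_\infty\le\max g_j$. With probability at least $1-\delta/2$ we have $\max g_j\le4n/\delta$. Corresponding singular values of $Q$ and $Q_0$ then differ by a factor of at most $4n^{3/2}/\delta$.

Let $\mathcal K$ be the set of powers of two $k$ such that $1/k$ is within a factor $320n^2/\delta$ of a nonzero singular value of $Q_0$. This set is not random, and $|\mathcal K|\le n(1+2\log_2(320n^2/\delta))$. Take $\Lambda=C'\log(n/\delta)$, with the absolute constant $C'$ so large that $12n|\mathcal K|\exp(-\Lambda/16)\le\delta/2$. With probability at least $1-\delta$, the bound on $\max g_j$ holds, and so does the conclusion of Lemma 3.3 for all $k\in\mathcal K$ with $k\ge k_0$. Assume both.

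Let $z=\exp(\iota\theta)$, $0<|\theta|\le\pi$, and $\phi=|z-1|\,\|(zI-P)^{-1}\|_\infty$. If $|\theta|\ge1/(2k_0)$, then $\phi\le32k_0$ by (7). Otherwise let $k$ be the power of two with $1/2<k|\theta|\le1$. Then $k>k_0$ and $1/(4k)\le|z-1|\le1/k$.

If $k\notin\mathcal K$, no singular value of $Q$ is within a factor $20\sqrt n$ of $|z-1|$, and Lemma 2.3 gives $\phi\le2$. If $k\in\mathcal K$, Lemma 3.2 applies because $k/(808L)\ge16\Lambda$. It gives $\phi\le2^{18}\Lambda(808L)^2$.

In every case $\phi=O(\Lambda L^2)$, which is the first assertion. The second follows from Lemma 2.2. □

The nonzero eigenvalues of an M–matrix satisfy $|\arg\mu|\le\pi/2-\pi/n$, and a cycle attains this bound [9], [16]. After a random scaling of the rows, $n$ is replaced by a power of its logarithm.

COROLLARY 3.5. *Let $A$ be any $n\times n$ M–matrix, singular or not, and let $\Omega$ and $K$ be as above. With probability at least $1-\delta$, every eigenvalue $\mu$ of $\Omega A$ satisfies $\text{Re}\,\mu\ge|\mu|/(K+1)$.*

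*Proof.* We may take $A=I-B$ with $B\ge O$ and $\rho(B)\le1$. The spectrum of $\Omega A$ is that of $A\Omega$. It is unchanged if we delete the off-diagonal blocks of the Frobenius normal form of $B$, or apply a diagonal similarity to $B$. Using the left Perron vectors of the diagonal blocks, we may thus assume $\|B\|_1\le1$. Now apply Theorem 3.4 and Lemma 2.2(a) to $T=I-A\Omega$, noting that $\text{Re}(1-\lambda)\ge1-|\lambda|$. □

To see that the exponent three is correct, we examine cycles.

LEMMA 3.6. *Let $B$ be the permutation matrix of a single cycle, and let $0<\omega_j\le1$. Put $S_1=\sum\omega_j^{-1}$, $S_2=\sum\omega_j^{-2}$ and $\varrho=S_2/S_1^2$. If $\varrho\le1/256$, then $I-(I-B)\Omega$ has an eigenvalue $\lambda$ with $1-\text{Re}\,\lambda<11\varrho\,|1-\lambda|$.*

*Proof.* The number $\lambda=1+\mu/S_1$ is an eigenvalue when $\prod_j(1+\mu/(S_1\omega_j))=1$. For $|\mu|\le8$ we have $|\mu|/(S_1\omega_j)\le8\sqrt\varrho\le1/2$, and therefore

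$$\Big|\sum_j\log\Big(1+\frac{\mu}{S_1\omega_j}\Big)-\mu\Big|\le64\varrho .$$

By Rouché's theorem, the sum equals $2\pi\iota$ at some $\mu$ with $|\mu-2\pi\iota|<65\varrho$. This $\mu$ satisfies $|\mu|>6$ and $|\text{Re}\,\mu|<65\varrho$. □

THEOREM 3.7. *There are $c>0$ and positive column stochastic $n\times n$ matrices $B_n$ such that, with probability tending to one as $n\to\infty$, the matrix $T=I-(I-B_n)\Omega$ has an eigenvalue with*

$$|1-\lambda|>c\log^3n\,(1-\text{Re}\,\lambda). \tag{12}$$

*On this event, $K(T)$ and $\sup_k(k+1)\|T^k(I-T)\|_1$ are both at least of order $\log^3n$.*

*Proof.* Let $m=\lfloor\sqrt n\rfloor$ be large. Let $B$ be the direct sum of $m$ cycles of length $m$ and an identity matrix. Put $s=4m/\log m$. On a given cycle, the event $\max\omega_j^{-1}\le s$ has probability $(1-2/s)^m\ge m^{-1/2}/2$.

Conditionally on this event, the $\omega_j^{-1}$ are independent, with mean $(2+o(1))\log m$ and second moment $2s$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1/2$ we have

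$$S_1\ge m\log m,\qquad S_2\le32m^2/\log m,$$

and so $\varrho\le32/\log^3m$. The cycles are independent. Hence at least one of them has this property with probability at least $1-\exp(-\sqrt m/4)$, and Lemma 3.6 gives (12) for $B$.

Inequality (12) is strict, and eigenvalues are continuous. By Fatou's lemma, replacing $B$ with $B_n=(1-\epsilon)B+\epsilon ee^T/n$ lowers the probability by at most $1/n$ if $\epsilon$ is small enough.

The bound on $K(T)$ follows from Lemma 2.2(a). For the powers, note that $|\lambda|<1$ by (7), and take $k=\lfloor1/(2-2|\lambda|)\rfloor$. Then $(k+1)|\lambda|^k|1-\lambda|\ge|1-\lambda|/(4-4|\lambda|)$. □

Some comments on the hypotheses and scope of Theorem 3.4 are in order.

The presence of small parameters is essential. On a cycle of length $n$, a scalar shift has $\varrho=1/n$, so $K(T)$ is at least of order $n$. If the $\omega_j\in(0,1]$ are drawn independently from a fixed law with $\mathbb E\omega^{-p}<\infty$ for some $p>1$, then $\varrho\le n^{-1}\max\omega_j^{-1}\le n^{1/p-1}$ with probability tending to one. Thus $K(T)$ still grows like a power of $n$. The entries must also be real, as $B=\exp(\iota\theta)I$ with small $\theta$ shows.

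By transposition and diagonal similarity, the theorem applies to $I-\Omega(I-B)$ whenever the real matrix $B$ is nonexpansive in a weighted maximum norm, the bounds then holding in that norm. For an irreducible singular M–matrix, each two-stage iteration matrix in [19, Theorem 3.4] is nonnegative and fixes a positive vector. So $\Omega$ can replace $\alpha$ in the shift (14) of that paper.

Finally, let $(I-T)^\#$ denote the group inverse. Since $T^k-\lim_iT^i=T^k(I-T)(I-T)^\#$, a chain with holding probabilities $1-\omega_j$ mixes, with probability at least $1-1/n$, in $O(\|(I-T)^\#\|_1\log^4n)$ steps. For reversible chains, mixing with and without time averaging are equivalent up to constants [1], [24]. For general chains they are not; see e.g., [12].

## 4. Convergence of Non-stationary Methods.

We now allow any vectors $d_i$ satisfying (3). The inner method and its number of iterations may change with the block and with the step, and the method need not be linear. For $r$ in the range $\mathcal R(A)$ of $A\neq O$, define

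$$\|r\|_*=\min\{w^T|y|:Ay=r\},\qquad\kappa=\max\{\|r\|_*:\ r\in\mathcal R(A),\ \|r\|_1=1\}.$$

Thus $\|b-Ax\|_*$ is a weighted distance from $x$ to the solution set, and $\kappa$ is a condition number.

THEOREM 4.1. *Assume (2). Suppose that $\|T^i(I-T)\|_1\le R/(i+1)$ for all $i\ge0$, and that $4R\sum_{i=1}^k\eta_i/i\le1$. If $Ay=r_0$, the residuals of Algorithm 1 satisfy*

$$\|r_i\|_1\le\frac{2R}{i+1}\Big(\|r_0\|_1+\sum_j\frac{w_j|y_j|}{\omega_j}\Big),\qquad0\le i\le k. \tag{13}$$

*If the hypothesis holds with $k=\infty$, then $x_i$ converges to a solution of (1).*

*Proof.* Let $f=(M+\Sigma)y=r_0+(N+\Sigma)y$. Then $r_0=(I-T)f$. Since $w_j+\sigma_j=w_j/\omega_j$, the expression in parentheses in (13) is at least $\|f\|_1$.

Put $s_i=r_{i-1}-(M+\Sigma)d_i$. By (4), $r_i=Tr_{i-1}+(I-T)s_i$, and so

$$r_i=T^i(I-T)f+\sum_{l=1}^iT^{i-l}(I-T)s_l .$$

We prove $\|r_i\|_1\le2R\|f\|_1/(i+1)$ by induction. If this holds for smaller indices, then (3) gives

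$$\|r_i\|_1\le\frac{R\|f\|_1}{i+1}\Big[1+2R\sum_{l=1}^i\eta_l\Big(\frac1l+\frac1{i+1-l}\Big)\Big].$$

As the $\eta_l$ are nonincreasing, $\sum\eta_l/(i+1-l)\le\sum\eta_l/l$. The bracket is thus at most $2$.

If $k=\infty$, the estimate can be applied from any iterate $x_l$. It gives $\|r_{l+i}\|_1\le2R(1+\kappa/\min\omega_j)\|r_l\|_1/(i+1)$, so the residuals decay geometrically. By (3), the $d_i$ are then summable. □

A single draw typically contains a parameter of size about $1/n$, so its asymptotic convergence factor can be poor. In the *restarted* Algorithm 1, whenever the residual norm has been halved since the last draw, we draw new parameters and reset $i$. This requires no estimate of $\kappa$.

By Theorem 3.4 with $p=3$, there is an absolute constant $C_0$ such that the first hypothesis of Theorem 4.1 holds with $R=C_0\log^4(n/\delta)$, with probability at least $1-\delta$.

THEOREM 4.2. *Fix a consistent system (1), a dominant splitting, a weight, and $x_0$. Let $0<\delta<1/3$, let $t\ge1$ be an integer, and put*

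$$R=C_0\log^4(nt/\delta),\qquad\eta_i=\frac1{8R(1+\log i)^2},\qquad\Gamma=\frac2\delta\log(nt/\delta).$$

*For any inner method satisfying (3), each of the following holds with probability at least $1-3\delta$.*

*(a) Algorithm 1 converges to a solution, and $\|r_i\|_1\le2R(\|r_0\|_1+\Gamma\|r_0\|_*)/(i+1)$ for all $i$.*

*(b) The restarted algorithm reduces the residual norm by the factor $2^{-t}$ within $4Rt(1+\Gamma\kappa)$ outer iterations. For fixed $\delta$, this number is $O((1+\kappa)\,t\log^5(nt))$.*

*Proof.* We have $4R\sum_{i\ge1}\eta_i/i\le1$. With probability at least $1-2\delta$, each of the first $t$ draws satisfies the hypothesis of Theorem 4.1 and has $\min\omega_j\ge\tau:=\delta/(2nt)$.

Let $r$ be the residual at the time of one of these draws. Before drawing, choose $y$ with $Ay=r$ and $w^T|y|=\|r\|_*$. Let

$$\Phi=\|r\|_*^{-1}\sum_{j:\ \omega_j\ge\tau}w_j|y_j|/\omega_j ,$$

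with $\Phi=0$ if $r=0$ or if the draw is never reached. Given the past, $\Phi$ has mean at most $2\int_\tau^{1/2}d\omega/\omega=2\log(nt/\delta)$. By Markov's inequality, the first $\Phi$ is at most $\Gamma$ with probability at least $1-\delta$. Together with Theorem 4.1, this proves (a).

Likewise, the $t$ values of $\Phi$ add up to at most $t\Gamma$ with probability at least $1-\delta$. By (13), the residual is halved within $4R(1+\kappa\Phi)$ steps of each draw. Summation gives (b). □

The linear dependence on $\kappa$ cannot be improved. Take exact inner solutions and any diagonal shifts $\Sigma\ge W$, possibly varying with $i$. Lemma 2.1 gives $w^T|d_i|\le\|r_0\|_1$. If $r_0$ attains $\kappa$, it follows that $\kappa\|r_0\|_1\le\kappa\|r_k\|_1+k\|r_0\|_1$. One halving then takes at least $\kappa/2$ steps.

EXAMPLE 1. Let $B$ be the cyclic shift of order $n$, a multiple of four. Let $A=I-B$, $M=I$ and $w=e$. Solving $Ay=r$ by partial sums shows that $\kappa\le n/2$. The number $\zeta=\exp(2\pi\iota/n)$ is an eigenvalue of $B$, and

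$$|1-\alpha(1-\zeta)|\ge\cos(\pi/n)\quad\text{for every real }\alpha.$$

Thus any fixed sequence of scalar shifts needs at least of the order of $n^2$ steps to halve every residual, even with exact inner solutions.

Next let $\Omega=\alpha I$ and $d_i=\alpha(I-\eta B^{n/4})r_{i-1}$, which satisfies (3) with tolerance $\eta$. The residual iteration has the eigenvalue $1-\alpha(1-\zeta)(1-\iota\eta)$. For every $\alpha>0$, its real part exceeds one as soon as $\eta>\tan(\pi/n)$.

We have not optimized the constants, which are large, and we make no claim about performance at practical sizes. With exact inner solutions, restarted averaging of the iterates also achieves a count linear in $\kappa$, at the cost of an additional vector. For Markov chains, solvers based on sparsification have a better asymptotic complexity [7]. What is shown here is that the one-step iteration itself is nearly optimal, under a shift whose parameters are drawn without looking at the matrix.

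## 5. Application to finite Markov chains.

Let $B\neq I$ be column stochastic, possibly reducible or periodic, and let $A=I-B$, $b=0$. Take any partition of the states, let $M$ be the block diagonal part of $A$, and put $N=M-A$. This splitting is dominant. Write $M=F-G$, where $F$ is the diagonal or the lower triangular part of $M$. For a number $\beta>0$, use the weight $w=N^Te+\beta e$.

At the $i$th outer step, start from $y^{(0)}=x_{i-1}$, and perform in the $\ell$th block $q(\ell,i)$ steps of

$$(F+\Sigma)y^{(j)}=Gy^{(j-1)}+(N+\Sigma)x_{i-1}. \tag{14}$$

The resulting blocks form $x_i$. This is the non-stationary Block-Jacobi method of [19], with Jacobi or Gauss-Seidel inner iterations, applied to the shifted splittings.

THEOREM 5.1. *The method (14) satisfies (3) whenever $(1+\beta)^{-q(\ell,i)}\le\eta_i$ for all $\ell$. Moreover, the following hold.*

*(a) $\kappa\le(1+\beta)\|A^\#\|_1$. If $M$ is nonsingular, then also $\kappa\le(1+\beta\|M^{-1}\|_1)\,\|(I-NM^{-1})^\#\|_1$.*

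*(b) If $x_0=e$, all iterates are nonnegative, with or without restarts. Once the residual norm has been reduced by the factor $2^{-t}$, the vector $x_i/e^Tx_i$ is within $2^{1-t}n\|A^\#\|_1$ of a stationary distribution in the $1$-norm.*

*Proof.* The matrix $F+\Sigma$ is triangular, with positive diagonal and nonpositive off-diagonal entries, so its inverse is nonnegative. Since $e^TM\ge0$ and $e^TG\le e^T$,

$$e^T(F+\Sigma)\ge e^TG+\beta e^T\ge(1+\beta)e^TG .$$

Hence the block diagonal matrix $H=G(F+\Sigma)^{-1}$ has $\|H\|_1\le1/(1+\beta)$. The residual of the inner system is initially $r_{i-1}$, and each inner step multiplies it by $H$, block by block. This proves (3).

For the first bound in (a), solve $Ay=r$ by $y=A^\#r$ and use $w\le(1+\beta)e$. If $M$ is nonsingular, then $M^{-1}\ge O$ and $NM^{-1}$ is column stochastic. Take $y=M^{-1}(I-NM^{-1})^\#r$, and use $w^TM^{-1}=e^T+\beta e^TM^{-1}$.

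For (b), the map $x_{i-1}\mapsto x_i$ is a nonnegative matrix which fixes every stationary distribution $\pi$. Since $x_0\ge\pi$, we have $x_i\ge\pi$ and $e^Tx_i\ge1$. Also $\|r_0\|_1\le2n$, so $\hat x=x_i/e^Tx_i$ satisfies $\|A\hat x\|_1\le2^{1-t}n$. The matrix $I-A^\#A$ is the Cesàro limit of the powers of $B$. Therefore $\hat x-A^\#A\hat x$ is a stationary distribution, and the bound follows. □

We end with three choices of $\beta$.

With $\beta=1$, Theorem 4.2 applies with $\kappa\le2\|A^\#\|_1$ to all counts $q(\ell,i)\ge\log_2(1/\eta_i)$, bounded or not. This threshold is doubly logarithmic in $nt/\delta$ and $i$, and does not otherwise depend on the chain or the partition.

With $M$ nonsingular and $\beta=1/\|M^{-1}\|_1$, counts $q(\ell,i)\ge(1+\|M^{-1}\|_1)\log(1/\eta_i)$ suffice. The number of outer iterations is then governed by $\|(I-NM^{-1})^\#\|_1$, the condition number of the exact block method.

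With $\beta=4R(1+\log k)$, a single inner step meets the constant tolerance $1/(1+\beta)$. On the event $\|T^i(I-T)\|_1\le R/(i+1)$ for all $i$, the estimate (13) then holds during the first $k$ outer steps, simultaneously for all sequences $q(\ell,i)\ge1$.
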